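# ASYMPTOTIC MINIMAX RISK AND THE LIMITS OF THE $1/n$ RATE IN CHANGE-POINT ESTIMATION FOR NONSTATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

Suppose that the marginal law of $X_1,\dots,X_n$ changes from a fixed $P$ to a fixed $Q$ at a time away from the ends of the sample. The dependence may be nonstationary, and is bounded at lag $t$ by an arbitrary function $r(t)\downarrow0$. We find the minimax probability of missing the change by more than $m$ observations, up to an error that vanishes as $m\to\infty$, uniformly in $n$. Put $\Lambda=\int_m^n r(t)\,dt/t$. If $r$ bounds the covariances over a family of functions with finite bracketing numbers, the risk is $\Phi(2\Lambda/b^2)$, where $b$ is the size of the change and $\Phi$ is a universal function equal to the identity on $[0,1/2]$. If $r$ bounds the strong mixing coefficients, the risk is $1-\exp(-\Lambda/\log2)$. In both cases the $1/n$ rate is uniformly attainable if and only if $\sum r(j)/j<\infty$. With no bound on the dependence and known marginals, the minimax probability of success is $(m/n)^{1-\mathrm{TV}(P,Q)+o(1)}$. Estimators may be randomized. All lower bounds assume that $dP/dQ$ is bounded away from zero and infinity.

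**1. Introduction.** A fixed change in the law of $n$ independent observations can be located with an error of order $1/n$, measured as a fraction of the sample, even if the two laws are unknown. This line of work goes back to Carlstein [5] and Dümbgen [6]. Lavielle and Moulines [9] obtained the same rate for changes in the mean of strongly dependent noise.

Ben Hariz, Wylie and Zhang [1] proved the $1/n$ rate for a large class of nonparametric estimators without any stationarity of the dependence structure. They required only that correlations decay like some negative power of the lag, and concluded that dependence does not affect the rate. Their result leaves two questions. How far does this insensitivity extend? And what does dependence cost, if the cost does not appear in the rate?

Later work has gone in other directions. Betken [3] treats rank estimators under long memory, and Bücher and Decker [4] localize changes in high-dimensional functional data under polynomial mixing. Khaleghi and Ryabko [8] prove consistency, without a rate, for stationary ergodic segments. Minimax theories such as [11] and [14] concern independent observations. We know of no result that identifies the minimax risk under a general bound on nonstationary dependence.

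In this paper we answer both questions for a fixed change away from the ends of the sample. The cost of dependence is a sum over scales. Under a strong mixing bound $r$, for example, the best guaranteed probability of locating the change within $m$ observations is
$$\exp\Big(-\sum_{m\le2^j\le n}r(2^j)\Big)+o(1)\qquad(m\to\infty).$$
Under a covariance bound, as in [1], the answer is given by a variational problem. In both models the $1/n$ rate survives exactly when $\sum r(j)/j<\infty$. At the boundary $r(t)\sim c/\log t$, the minimax error is a power of $n$ that depends on the confidence level. Already for binary data, the estimators of [1] need a strictly larger power. We also treat completely arbitrary dependence.

The series $\sum r(j)/j$ is familiar from the strong laws of Berbee [2] and Lyons [10] for bounded variables, so its sufficiency is to be expected. What is new is its necessity for every estimator, together with the values of the risks and estimators that attain them. Our lower bounds require a bounded likelihood ratio. When $r$ decays like a power, we determine the order of the risk but not its constant.

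**2. Main results.** Let $P\ne Q$ be laws on a measurable space $E$, and fix $0<\eta<1/2$. We observe $X_1,\dots,X_n$ with
$$\mathscr L(X_i)=P\ \ (i\le k),\qquad \mathscr L(X_i)=Q\ \ (i>k),\qquad \eta n\le k\le(1-\eta)n.\tag{2.1}$$
Integers in the last range are called admissible. For a family $\mathcal F$ of measurable functions, set
$$N(\nu)=\sup_{f\in\mathcal F}|\nu(f)|,\qquad b=N(P-Q).$$

ASSUMPTION 1. We have $b>0$ and $V=\sup_{\mathcal F}(P+Q)(f^2)<\infty$. A countable subfamily $\{f_1,f_2,\dots\}$ defines the same seminorm $N$. For every $\varepsilon>0$, the family $\mathcal F$ is covered by finitely many brackets $[l,u]$ with $l,u\in\mathcal F$ and $(P+Q)(u-l)\le\varepsilon$.

EXAMPLE 1. Any finite family of square integrable functions with $b>0$ satisfies Assumption 1. This covers a change in mean. On $\mathbb R$, we may take the indicators of all open and closed left half-lines, together with $0$ and $1$. This gives the Kolmogorov–Smirnov norm, and Assumption 1 then holds for every $P\neq Q$.

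The next assumption is used only for lower bounds. Some such condition is needed, since the change can be read off the data when $P\perp Q$.

ASSUMPTION 2. The laws $P$ and $Q$ are equivalent, and $dP/dQ$ is bounded away from $0$ and $\infty$.

Let $r:[0,\infty)\to(0,\infty)$ be nonincreasing and tend to zero. We consider three classes of joint laws satisfying (2.1).

* The *covariance class* requires $|\operatorname{cov}(f(X_i),f(X_j))|\le r(|i-j|)$ for all $f\in\mathcal F$ and $i\ne j$.
* The *mixing class* requires $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le r(j-i)$ for all $i<j$, $A\in\sigma(X_1,\dots,X_i)$ and $B\in\sigma(X_j,\dots,X_n)$. For this class we always take $\mathcal F$ uniformly bounded.
* The *unrestricted class* has no further requirement.

For each class define
$$R_n(m)=\inf_{\hat k}\ \sup\ \mathbb P(|\hat k-k|>m),$$
and denote the three risks by $R_n^{\rm cov}$, $R_n^{\rm mix}$ and $R_n^{\rm all}$. The supremum is over admissible $k$ and laws in the class. The infimum is over all randomized estimators, including those that know $P$ and $Q$. Put
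$$\Lambda(m,n)=\int_m^n\frac{r(t)}t\,dt,\qquad v(t)=\frac Vt+2\int_0^1(1-s)r(ts)\,ds,$$
with $\Lambda(m,n)=0$ for $m\ge n$. The function $v$ tends to zero and will bound our remainder terms.

To state the first theorem, let $u_a(t)=\mathbb 1_{t>a}$. For measurable $x:\mathbb R\to[0,1]$, define
$$\mathcal E_a(x)=\int\frac{(x(t)-u_a(t))^2}{|t-a|}\,dt,\qquad e_d=\inf_{x,\ a_1<\dots<a_d}\ \frac1d\sum_{i=1}^d\mathcal E_{a_i}(x).$$
Thus $e_d$ is the least average energy with which one path can imitate $d$ different change-points. For $y\geq0$ let
$$\Phi(y)=\sup\Big\{\sum_d\pi_d\Big(1-\frac1d\Big):\ \sum_d\pi_de_d\le y\Big\},\tag{2.2}$$
where $\pi$ runs over the finitely supported probability vectors on $\{1,2,\dots\}$. This function is concave and nondecreasing. Lemma 4 shows that
$$\Phi(y)=y\ \ (y\le\tfrac12),\qquad 1-\Phi(y)\ge e^{-2y},\qquad \log(1-\Phi(y))\sim-2y\ \ (y\to\infty).\tag{2.3}$$

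THEOREM 1. *Let Assumption 1 hold, and put $I=2b^{-2}\Lambda(m,n)$. For every $\delta>0$ there are $C$ and $m_0$ such that, for all $n\ge m\ge m_0$,*
$$(1-\delta)\Phi(I)-Cv(m)\le R_n^{\rm cov}(m)\le(1+\delta)\Phi(I)+Cv(m),$$
*where the lower bound requires Assumption 2. The upper bound is attained by an estimator that depends on $P,Q,r$ only through $I$, and that is the same for all $I\le1/2$.*

THEOREM 2. *Let Assumption 1 hold with $\mathcal F$ uniformly bounded, and put $H=\Lambda(m,n)/\log2$. For every $\delta>0$ there are $C$ and $m_0$ such that, for all $n\ge m\ge m_0$,*
$$(1-\delta)(1-e^{-H})-Cv(m)\le R_n^{\rm mix}(m)\le(1+\delta)(1-e^{-H})+Cv(m),$$
*where the lower bound requires Assumption 2. The upper bound is attained by an estimator that does not depend on $P$, $Q$ or $r$.*

Under both assumptions, therefore,
$$R_n^{\rm cov}(m)=\Phi(I)+o(1),\qquad R_n^{\rm mix}(m)=1-e^{-H}+o(1)$$
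as $m\to\infty$, uniformly in $n\ge m$. The second limit does not involve the size of the change.

If $r$ is slowly varying and also $n/m\to\infty$, then $v(m)\sim r(m)=o(\Lambda(m,n))$. Both formulas then hold with relative error $o(1)$, even when the risks tend to zero.

The estimators in these theorems are tuned to $m$. If constants are not at issue, one estimator serves for all $m$.

PROPOSITION 1. *Under Assumption 1, there is a nonrandomized estimator $\tilde k$, depending only on the data, $N$ and $\eta$, such that in the covariance and mixing classes*
$$\sup\mathbb P(|\tilde k-k|>m)\le C(\Lambda(m,n)+v(m)),\qquad n\ge m\ge m_0.\tag{2.4}$$
*If Assumption 2 also holds, then in both classes*
$$R_n(m)\ge C^{-1}\min\{1,\Lambda(Cm,n/C)\},\qquad n\ge m\ge m_0.\tag{2.5}$$

COROLLARY 1. *Let Assumptions 1 and 2 hold, and consider the covariance class or the mixing class. If $\sum r(j)/j<\infty$, then $(\tilde k-k)/n=O_p(1/n)$ uniformly over the class. If $\sum r(j)/j=\infty$, then $R_n(m)\to1$ as $n\to\infty$ for every fixed $m$.*

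Our last theorem shows how much information remains when nothing is assumed about the dependence.

THEOREM 3. *Let Assumption 2 hold, and put $\zeta=1-\sup_A|P(A)-Q(A)|$. For $m\ge1$ and $n/m\to\infty$,*
$$1-R_n^{\rm all}(m)=(m/n)^{\zeta+o(1)}.$$
*The estimator that attains this probability uses $P$ and $Q$.*

REMARK 1. The condition in [1] bounds correlations. Since $V<\infty$, it implies a covariance bound of the same order. Conversely, Assumption 2 gives $(Q(f)-P(f))^2\le C\min(\operatorname{var}_Pf,\operatorname{var}_Qf)$. By (4.5) below, our least favorable laws then have correlations $O(r)$ for all square integrable $f$. So Corollary 1 also holds for a correlation bound.

The mechanism behind Theorems 1 and 2 is as follows. Suppose the local law of the data moves from $P$ to $Q$ at time $k$, returns to $P$, and moves to $Q$ again at time $k+D$. Either upward move may be the true change, with the rest caused by a rare excursion of the noise. The dependence bound permits such an excursion with probability of order $r(D)$. Without stationarity, these probabilities accumulate over the dyadic scales between $m$ and $n$. Under power decay the sum is dominated by its first term, which is why the effect is invisible in the rate.

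**3. Particular rates of decay.** Throughout this section Assumptions 1 and 2 are in force.

EXAMPLE 2. Let $r(t)=c(1+t)^{-\rho}$ with $0<\rho<1$. Proposition 1 gives $R_n(m)\asymp m^{-\rho}$ in both classes, for $C\le m\le n/C$ with $C$ large. Summing (2.4) over $m$, and applying (2.5) with $m$ a small multiple of $n$, we obtain
$$\inf_{\hat k}\ \sup\ \mathbb E|\hat k-k|/n\asymp n^{-\rho}.$$
So dependence determines the worst-case mean absolute error, although the rate in probability is $1/n$.

EXAMPLE 3. Let $r(t)=c/\log(e+t)$ and $m=\lfloor n^x\rfloor$ with $0<x<1$. Then $\Lambda(m,n)\to c\log(1/x)$, and
$$R_n^{\rm cov}(m)\to\Phi\big(2cb^{-2}\log(1/x)\big),\qquad R_n^{\rm mix}(m)\to1-x^{c/\log2}.$$

For binary data with partial sums $S_t$, the estimators of [1] reduce to the maximizers $\hat k_\gamma$ of
$$[t(n-t)]^{-\gamma}\,|tS_n/n-S_t|,\qquad 1\le t<n,$$
where $0\le\gamma<1$. They are not asymptotically minimax.

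PROPOSITION 2. *Let $P$ and $Q$ be distinct nondegenerate Bernoulli laws, and let $\mathcal F$ consist of the identity function. In the covariance class, as $m\to\infty$ and uniformly over even $n\ge m$,*
$$\sup\mathbb P(|\hat k_\gamma-k|>m)\ge\min(1,2I)-o(1).$$

In Example 3, the minimax estimator has limiting failure probability $\varepsilon\le1/2$ at $x=\exp(-\varepsilon b^2/(2c))$. The estimators $\hat k_\gamma$ need $x\ge\exp(-\varepsilon b^2/(4c))$, and so lose a power of $n$.

**4. Proofs.** We take $\delta$ small and $m$ large. Constants $C$ may depend on $\delta,P,Q,\mathcal F,r,\eta$, but not on $m,n,k$ or the joint law. Constants in $O(\delta)$ are absolute.

A *cell* of length $\ell$ is an interval $B=(a,a+\ell]$ with integer ends, and $\mathbb P_B$ is the empirical measure of its observations. The cell is *pure* if it lies in $(0,k]$ or in $(k,n]$. We then write $\nu_B$ for $\mathbb P_B-P$ or $\mathbb P_B-Q$, respectively. Given lengths $\ell_j$, the cells of *level* $j$ are the intervals $(a\ell_j,(a+1)\ell_j]$ with $a\in\mathbb Z$.

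LEMMA 1. *Let Assumption 1 hold, and let $B$ be pure of length $\ell$. In the covariance class, $\mathbb E\nu_B(f)^2\le v(\ell)$ for $f\in\mathcal F$. In the covariance and mixing classes,*
$$\mathbb P(N(\nu_B)>\varepsilon)\le C_\varepsilon v(\ell).\tag{4.1}$$
*Moreover, fix $M\ge2$ and $c>0$. If $t_j=t_0M^j$ with $t_0\ge cm$, then*
$$\sum_{j\ge0:\ t_j\le n}v(t_j)\le\frac{\Lambda(m,n)}{\log M}+Cv(m).\tag{4.2}$$

PROOF. The variance is at most $V/\ell+2\ell^{-2}\sum_{1\le g<\ell}(\ell-g)r(g)\le v(\ell)$. In the mixing class the same bound holds up to a constant, because $\mathcal F$ is bounded. Cover $\mathcal F$ by brackets of size $\varepsilon/2$ and apply Chebyshev's inequality to their ends. This gives (4.1).

The function $v$ is nonincreasing, $tv(t)$ is nondecreasing, and $v(t)\ge V/t+t^{-1}\int_0^tr\ge r(t)$. Since $\Lambda(ms,ns)\le\Lambda(m,n)+\Lambda(ms,m)$ for $s\le1$, Fubini's theorem gives
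$$\int_m^n\frac{v(t)}t\,dt\le\frac Vm+\Lambda(m,n)+\frac2m\int_0^mr\le\Lambda(m,n)+2v(m).$$
For $t_0\le n$, the sum in (4.2) is at most $v(t_0)+(\log M)^{-1}\int_{t_0}^nv(t)\,dt/t$. Now use $v(cm)\le Cv(m)$. □

The second lemma turns a packing inequality into an estimator.

LEMMA 2. *Let $\varphi:\mathbb Z\to[0,\infty)$ have finite support, and let $w\geq1$ be an integer. Suppose that $\sum_{a\in S}\varphi_a\le1$ whenever the points of $S$ are at least $w$ apart. Then there is a random interval of $w$ consecutive integers that contains each $a$ with probability at least $\varphi_a$.*

PROOF. Let $F(a)$ be the largest such sum over $S\subset(-\infty,a]$. Then $F$ is nondecreasing, $0\le F\le1$, and $F(a)\ge F(a-w)+\varphi_a$. Choose $T$ with $\mathbb P(T=a)\ge F(a)-F(a-1)$ for all $a$. The interval $\{T,\dots,T+w-1\}$ has the required property. □

The next inequality is a known property of Kerov's transition measure [7]. We include a proof by random bisection, which is a form of his interval shrinkage argument.

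LEMMA 3. *For measurable $\xi:\mathbb R\to[0,1]$ and distinct $a_1,\dots,a_d$,*
$$\sum_{i=1}^d\exp\Big(-\int\frac{|\xi(t)-u_{a_i}(t)|}{|t-a_i|}\,dt\Big)\le1.$$

PROOF. Let $U_1,U_2,\dots$ be independent and uniform on a bounded open interval containing all the $a_i$. Give each $U_j$, independently, an arrow that points left with probability $\xi(U_j)$ and right otherwise. Call $U_j$ a record for $a$ if no earlier point lies between $U_j$ and $a$. Let $A_i$ be the event that all records for $a_i$ point toward $a_i$.

These events are almost surely disjoint, because the first point to fall between two of the $a_i$ is a record for both. The records on the two sides of $a_i$ form independent Poisson processes with intensity $dt/|t-a_i|$ on the interval. By thinning, $\mathbb P(A_i)$ is at least the $i$th summand. □

LEMMA 4. *The sequence $e_d$ is nondecreasing, with $e_1=0$ and $e_2=1/2$. Also $e_d\ge\max(1-1/d,\frac12\log d)$ and $e_d\sim\frac12\log d$. Consequently (2.3) holds.*

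PROOF. Removing the point of largest energy shows that $e_{d-1}\le e_d$. For $a<t<a'$,
$$\min_x\Big\{\frac{(1-x)^2}{t-a}+\frac{x^2}{a'-t}\Big\}=\frac1{a'-a},$$
and the minimum is attained at $x=(a'-t)/(a'-a)$. Integrating over the $d-1$ gaps gives $de_d\ge d-1$, with equality for $d\le2$.

Given $x$, put $\xi=\min(1,2x^2)$. Since $2x^2+2(1-x)^2\ge1$, we have $|\xi-u_a|\le2(x-u_a)^2$. Lemma 3 and Jensen's inequality give $e_d\ge\frac12\log d$.

For the upper bound take $a_i=i$, with $x=0$ to the left of $1$ and $x=1$ to the right of $d$. In each gap let $x$ equal $1$ on an initial piece of length $\varepsilon$, $0$ on a final piece of length $\varepsilon$, and $1/2$ in between. Every energy is then at most $(\frac12+\varepsilon)\log d+C_\varepsilon$.

Inserting these bounds in (2.2), and using Jensen's inequality once more, gives (2.3). □

4.1. *A preliminary estimator.* We first prove (2.4). Let $\hat P$ and $\hat Q$ be the empirical measures of the first and last $\lfloor\eta n\rfloor$ observations. By (4.1), the event
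$$G_\varepsilon=\{N(\hat P-P)\le\varepsilon,\ N(\hat Q-Q)\le\varepsilon\}$$
fails with probability at most $C_\varepsilon v(n)$.

Label a cell $B$ with $Q$ if $N(\mathbb P_B-\hat Q)<N(\mathbb P_B-\hat P)$, and with $P$ otherwise. Cells not contained in $(0,n]$ are labeled arbitrarily. Call a pure cell *bad* if $N(\nu_B)>b/5$. On $G_{b/5}$, every pure cell that is not bad is labeled correctly.

Use the lengths $\ell_j=2^j$, and let $J$ be the largest integer with $2^J\le\eta n/4$. Let $z_J$ be $2^J$ times the number of level-$J$ cells in $(0,n]$ labeled $P$. For $j=J-1,\dots,0$, put
$$z_j=z_{j+1}-2^{j+1}+2^js_j,$$
where $s_j$ counts the labels $P$ among the four level-$j$ cells in $(z_{j+1}-2^{j+1},z_{j+1}+2^{j+1}]$. Let $\tilde k$ be the point of $[0,n]$ nearest to $z_0$.

Suppose that $G_{b/5}$ holds, that no level-$J$ cell is bad, and that for $j\le i<J$ no level-$i$ cell contained in $(k-2^{i+2},k+2^{i+2}]$ is bad. Downward induction gives $|z_j-k|<2^j$. The later steps move by less than $2^{j+1}$ in total. Each level involves a bounded number of cells, so
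$$\mathbb P(|\tilde k-k|\ge3\cdot2^j)\le Cv(n)+C\sum_{i=j}^Jv(2^i).$$
Take $j=\min(J,\lfloor\log_2(m/3)\rfloor)$ and apply (4.2). This proves (2.4). □

4.2. *Proof of Theorem* 1. We begin with the upper bound. Choose $y_0\geq1$ with $(1+\delta)\Phi(y_0)\ge1$. We may assume that $I\le y_0$.

Let $\lambda\in(0,1]$ be the slope of a supporting line of $\Phi$ at $I$, with $\lambda=1$ if $I\le1/2$. By (2.3) and concavity, $\lambda$ is bounded below in terms of $y_0$. Put
$$\varphi(y)=\big(1-\Phi(I)-\lambda(y-I)\big)_+.$$
Then $\varphi\le1-\Phi$ and $\lambda I\le\Phi(I)$. Since $e_d\to\infty$, there is $d_0$, depending only on $\delta$, such that $\varphi(e_{d_0})=0$.

*Step 1: choice of a test function.* The choice must be stable, because the data used to make it may be correlated with the data near $k$. We use exponential weights, as in [12]. For a signed measure $\Delta$ with $0<N(\Delta)<\infty$, give the functions $g=\pm f_i$ probabilities
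$$p_g\propto2^{-i}e^{T\Delta(g)}.$$
As $T$ runs from $0$ to $\infty$, the mean $\sum p_g\Delta(g)$ increases strictly from $0$ to $N(\Delta)$. Choose $T$ so that this mean is $(1-\delta)N(\Delta)$. The mean is jointly continuous in $T$ and in $\Delta$ for the seminorm $N$. Hence $T$ is continuous in $\Delta$, and so is $\log p_g$, uniformly in $g$.

Let $p$ and $\hat p$ be the weights for $Q-P$ and $\hat Q-\hat P$. Put $\hat f=\sum\hat p_gg$ and $\hat b=(\hat Q-\hat P)(\hat f)$. (If $N(\hat Q-\hat P)=0$, the estimator is defined arbitrarily.) For a small enough $\varepsilon$, on $G_\varepsilon$ we have
$$\hat p_g\le(1+\delta)p_g\ \text{ for all }g,\qquad \hat b\ge(1-2\delta)b,\qquad \varepsilon\le\delta\hat b.$$

*Step 2: empirical energies.* Let $K$ be a large integer, to be fixed in terms of $\delta$ and $\eta$. Take an integer $M\ge K^{1/\delta}$ and set $\ell_j=\lfloor m/K^2\rfloor M^j$. For $t$ in a level-$j$ cell $B\subset(0,n]$, let $x_j(t)$ be the point of $[0,1]$ nearest to
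$$\frac{(\mathbb P_B-\hat P)(\hat f)/\hat b-\delta}{1-2\delta}.$$
The margin $\delta$ absorbs the errors of $\hat P$ and $\hat Q$. Indeed, if $B$ is pure, then on $G_\varepsilon$
$$(x_j(t)-u_k(t))^2\le\frac{\nu_B(\hat f)^2}{(1-2\delta)^2\hat b^2}\le\frac{1+O(\delta)}{b^2}\sum_gp_g\nu_B(g)^2.\tag{4.3}$$
For admissible $a$, define
$$L_a=\sum_{j\ge0}\int_{\eta n}^{(1-\eta)n}\frac{(x_j(t)-u_a(t))^2}{|t-a|}\,\mathbb 1\{K\ell_j\le|t-a|\le K^2\ell_{j+1}\}\,dt.$$
If $K>1/\eta$, all the cells involved lie in $(0,n]$, and those involved in $L_k$ are pure.

Replace the squares in $L_k$ by the right side of (4.3), and call the result $L^*$. Then $L_k\le L^*$ on $G_\varepsilon$, and Lemma 1 gives
$$\mathbb EL^*\le\frac{1+O(\delta)}{b^2}\,2\log(KM)\sum_{\ell_j\le n}v(\ell_j)\le(1+O(\delta))I+Cv(m).\tag{4.4}$$

*Step 3: packing.* Let $a_1<\dots<a_d$ be admissible and at least $2m+1$ apart. Let $\varrho(t)$ be the distance from $t$ to the nearest of them. Define a path $x$ as follows. It is $0$ to the left of $a_1$ and $1$ to the right of $a_d$. In between, it equals $x_j(t)$ when $K\ell_j\le\varrho(t)<K\ell_{j+1}$, and $u_{a_h}(t)$ when $|t-a_h|<K\ell_0$.

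Fix $i$. The points $t$ with $|t-a_h|\le|a_h-a_i|/(K-1)$ for some $h\ne i$ contribute at most $2d/(K-2)$ to $\mathcal E_{a_i}(x)$. At every other $t$, either the integrand vanishes, or
$$K\ell_0\le\varrho(t)\le|t-a_i|\le K\varrho(t).$$
In the second case the integrand also occurs in $L_{a_i}$. Hence $\mathcal E_{a_i}(x)\le L_{a_i}+2d/(K-2)$.

Since $e_d\ge1/2$ for $d\ge2$, we can fix $K$ so that
$$\frac{1+\delta}d\sum_{i=1}^dL_{a_i}\ge e_d\qquad\text{for all }d\le d_0.$$
Put $\varphi_a=\varphi((1+\delta)L_a)$, and suppose that all the $\varphi_{a_i}$ are positive. Then $d<d_0$, since any $d_0$ of the points would contradict the last display. As $\varphi$ is nonincreasing, and affine where it is positive,
$$\sum_i\varphi_{a_i}\le d\varphi(e_d)\le d(1-\Phi(e_d))\le1.$$

Apply Lemma 2 with $w=2m+1$, and let $\hat k$ be the midpoint of the interval. Then
$$\mathbb P(|\hat k-k|\le m)\ge\mathbb E\varphi_k\ge1-\Phi(I)-\lambda\big((1+\delta)\mathbb EL^*-I\big)-\mathbb P(G_\varepsilon^c).$$
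By (4.4) and $\lambda I\le\Phi(I)$, the risk is at most $(1+O(\delta))\Phi(I)+Cv(m)$. This proves the upper bound.

We turn to the lower bound. By Assumption 2, $(1-z)P+zQ$ is a probability measure for all $z$ in a neighborhood of $[0,1]$. Given a random sequence $(Z_i)$ in this neighborhood, let the $X_i$ be conditionally independent with laws $(1-Z_i)P+Z_iQ$. Then
$$\operatorname{cov}(f(X_i),f(X_j))=(Q(f)-P(f))^2\operatorname{cov}(Z_i,Z_j),\qquad i\ne j.\tag{4.5}$$

LEMMA 5. *Let Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$, $\bar c>0$ and finitely many measurable functions $g_h$. Suppose that each $g_h$ vanishes outside an interval of length one containing $0$, that $0\le u_0+g_h\le1$ away from $0$, and that $\int|g_h(s)|\,ds/|s|<\infty$. Let $D_1>D_0$, with $D_0$ large enough, and put $\Lambda'=\Lambda(2D_0,2D_1)$. Let $c_h\in[0,\bar c]$ satisfy, for both signs,*
$$\sum_hc_h\int_0^\infty g_h(\pm s)^2\,\frac{ds}s\le\frac{1-\delta}{b^2},\qquad \Lambda'\sum_hc_h\le1-\delta.\tag{4.6}$$
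*Then for each noninteger $\tau$ with $k=\lfloor\tau\rfloor$ admissible, there is a law of the above form in the covariance class under which*
$$Z_i=u_\tau(i)+g_h((i-\tau)/D)\quad\text{for all }i\tag{4.7}$$
*with probability $c_hr(2D)\,dD/D$, for each $h$ and $D_0\le D\le D_1$.*

PROOF. Put $W_i=g_h((i-\tau)/D)$ on the events (4.7), and $W_i=0$ elsewhere. Its mean $\mu_i$ satisfies
$$|\mu_i|\le Cr(2\max(D_0,|i-\tau|)).$$
On a further, disjoint event of probability $\delta$, put $Z_i=u_\tau(i)-\mu_i/\delta$ for all $i$. These values are allowed when $D_0$ is large. On the remaining event put $Z_i=u_\tau(i)$. Then $\mathbb EZ_i=u_\tau(i)$, so (2.1) holds, and
$$\operatorname{cov}(Z_i,Z_j)=\mathbb EW_iW_j+\mu_i\mu_j/\delta.$$

The product $W_iW_j$ vanishes unless $D\ge|i-j|$. The substitution $s=|i-\tau|/D$ and (4.6) give
$$\mathbb E[W_i^2;\,D\ge|i-j|]\le(1-\delta)b^{-2}r(|i-j|).$$
By the Cauchy–Schwarz inequality, $|\mathbb EW_iW_j|$ obeys the same bound. Also $|\mu_i\mu_j|\le Cr(D_0)r(|i-j|)$, because one of $i,j$ is at distance at least $|i-j|/2$ from $\tau$. For large $D_0$, the claim follows from (4.5). □

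Now take $d_0=\lceil1/\delta\rceil$. For each $2\le d\le d_0$, fix points $a_1<\dots<a_d$ and a path $x$ with average energy at most $(1+\delta)e_d$. By scaling we may assume $a_d-a_1=1$. We may assume that $x=0$ to the left of $a_1$ and $x=1$ to the right of $a_d$. We may also assume that $x=u_{a_h}$ near each $a_h$, since this change lowers $\mathcal E_{a_h}$ and alters the other energies arbitrarily little. Let $1/A$ be the smallest gap in these finitely many patterns.

Let $\tau$ be uniform on $[\eta n+1,(1-\eta)n]$, and call the length of this interval $T$. Put $D_0=A(2m+2)$ and $D_1=\delta T/2$. We may assume $D_0<D_1$, since otherwise (4.8) below is trivial.

Set $I'=2\Lambda'/b^2$. Choose $\pi$ on $\{1,\dots,d_0\}$ with
$$\sum\pi_de_d\le I',\qquad \sum\pi_d(1-1/d)\ge(1-\delta)^2\Phi(I').$$
This is possible because mass beyond $d_0$ can be moved to $d_0$.

Apply Lemma 5 to the functions $g(s)=x(a_h+s)-u_0(s)$ and their mirror images $-g(-s)$. The latter come from the reflected pattern $1-x(-t)$. Give each of the $2d$ functions belonging to $d$ the coefficient
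$$(1-\delta)^2\pi_d/(2d\Lambda').$$
These coefficients are at most $4/b^2$, because $e_d\geq1/2$, and they satisfy (4.6).

On the events (4.7), reveal $d$, the orientation, $D$ and the position of the whole pattern. The data then carry no further information about $\tau$. If all $d$ points of the pattern lie in the range of the prior, the posterior of $\tau$ is uniform on them. Their integer parts are more than $2m$ apart, so every estimator fails with conditional probability at least $1-1/d$. Given $d$ and $D$, the pattern leaves the range with probability at most $2D_1/T=\delta$. Therefore
$$R_n^{\rm cov}(m)\ge(1-\delta)^5\,\Phi\big(2b^{-2}\Lambda(Cm,n/C)\big).\tag{4.8}$$
Finally, $\Phi$ is 1-Lipschitz, and
$$\Lambda(Cm,n/C)\ge\Lambda(m,n)-2r(m)\log C.\tag{4.9}$$
Since $r\le v$, this completes the proof. □

4.3. *Proof of Theorem* 2. We again begin with the upper bound. If $m>\eta n/8$, it follows from (2.4). If $(1+\delta)(1-e^{-H})\ge1$, it is trivial. So we assume that $m\le\eta n/8$ and that $H$ is bounded in terms of $\delta$.

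Take large integers $K$ and $M$, depending only on $\delta$. Put $\ell_j=K\lfloor m/K\rfloor M^j$ and $v_j=v(\ell_j/K)$.

*Step 1: a score with the sharp error bound.* Split a level-$j$ cell $B$ into $K$ equal subcells, and label them as in Section 4.1. If $s$ of the labels are $Q$, let $\xi_B$ be the point of $[0,1]$ nearest to $(s-2)/(K-4)$.

If $B$ is pure and has $s'$ bad subcells, put $\epsilon_B=(s'-2)_+/(K-4)$. On $G_{b/5}$, this bounds $\xi_B$ before the change and $1-\xi_B$ after it.

Every bad subcell, except the first and last bad ones, has a bad subcell on each side. For a given interior subcell, the mixing bound and (4.1) show that there are bad subcells on both sides with probability at most $r(\ell_j/K)+(CKv_j)^2$. Hence, for large $K$ and $m$,
$$\mathbb E\epsilon_B\le\frac{K-2}{K-4}\big(v_j+(CKv_j)^2\big)\le(1+\delta)v_j.\tag{4.10}$$

*Step 2: refinement.* Let $w_1=1$ and $w_i=\log_4(i/(i-1))$ for $i\ge2$. For every integer $D\ge2$,
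$$\sum_{i=1}^{D-1}\min(w_i,w_{D-i})\ge1.\tag{4.11}$$
Indeed, the sum equals $1$ if $D=2$ or $D$ is odd. For $D=2h\ge4$ it equals $\log_4\{(2h-1)^2/(h(h-1))\}$.

Suppose we are given a window of two adjacent cells of level $j+1$. Number its $2M$ cells of level $j$ in order, and put
$$L_c=\sum_{c'<c}w_{c-c'}\xi_{c'}+\sum_{c'>c}w_{c'-c}(1-\xi_{c'}).$$
By (4.11), any $d$ pairwise nonadjacent cells satisfy $\sum L_c\ge d-1$. Applying this to those with $L_c<1$ gives $\sum(1-L_c)_+\le1$. Lemma 2 with $w=2$ now provides a random window of two adjacent level-$j$ cells, which contains cell $c$ with probability at least $(1-L_c)_+$.

Let $J$ be the largest integer with $\ell_J\le\eta n/8$. Start from a level-$J$ window that covers $[\tilde k-\ell_J/3,\tilde k+\ell_J/3]$. By (2.4), it misses $k$ with probability at most $Cv(n)$. Refine down to level $0$, with fresh randomization at each step, and output the midpoint. If the last window contains $k$, the error is at most $m$.

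*Step 3: the probability of success.* Let $c_j$ be the level-$j$ cell containing $k$. Put
$$V_j=\sum_{i=1}^4w_i(\epsilon_{c_j-i}+\epsilon_{c_j+i}),\qquad U_j^\pm=\min\Big(1,\sum_{i=5}^{2M-1}w_i\epsilon_{c_j\pm i}\Big).$$
Suppose that $G_{b/5}$ holds and that the first window contains $k$. Given the data, the probability of success is then at least
$$\prod_{j<J}(1-V_j-U_j^+-U_j^-)_+\ge\prod_{j<J}(1-U_j^+)(1-U_j^-)-\sum_{j<J}(V_j+U_j^+U_j^-).$$

The variable $U_j^\pm$ depends only on observations on one side of $k$, at distances between $4\ell_j$ and $2\ell_{j+1}$. Thus these variables depend on disjoint intervals. The gap between levels $j$ and $j+1$ is at least $2\ell_{j+1}$, and the gap between $U_j^-$ and $U_j^+$ is at least $8\ell_j$.

The covariance of two variables with values in $[0,1]$ is bounded by the mixing coefficient, as one sees by integrating over their level sets. Removing the factors one at a time from left to right gives
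$$\mathbb E\prod_{j<J,\pm}(1-U_j^\pm)\ge\prod_{j<J,\pm}(1-\mathbb EU_j^\pm)-2\sum_{j<J}v_j.$$
By (4.10), $\mathbb EU_j^\pm\le(1+\delta)v_j\log_4M$ and $\mathbb EV_j\le8v_j$. For large $m$, mixing also gives $\mathbb EU_j^+U_j^-\le2v_j$. By (4.2),
$$\sum_{j<J}v_j\le H/\log_2M+Cv(m).$$
The $v_j$ are uniformly small when $m$ is large. The risk is therefore at most
$$1-e^{-(1+2\delta)H}+12H/\log_2M+Cv(m).$$
Since $H$ is bounded, a large $M$ makes this at most $(1+3\delta)(1-e^{-H})+Cv(m)$. This proves the upper bound.

*A nested construction.* The lower bounds in Theorems 2 and 3 use the same scheme. Put $\ell_j=(2m+1)M^j$. For each of the $M^j$ multiples $k$ of $\ell_0$ in $(0,\ell_j]$, we build a finitely supported law $\mathsf P_{j,k}$ on strings of length $\ell_j$. Set
$$S_j=\sum_y\max_k\mathsf P_{j,k}(y),\qquad \mathsf D_j=S_j^{-1}\max_k\mathsf P_{j,k}.$$
Then $S_0=1$, and $\mathsf D_j$ is the normalized maximum likelihood law of Shtarkov [13]. We call a string drawn from $\mathsf D_j$ a *decoy*.

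A string of length $\ell_{j+1}$ consists of $M$ cells of level $j$. If $k$ lies in cell $c$, we fill that cell using $\mathsf P_{j,k-(c-1)\ell_j}$. We fill the other cells independently of it, by a rule that depends on $k$ only through $c$. Let $\Pi_c$ be the law obtained if cell $c$ is filled with a decoy instead. Then
$$S_{j+1}=S_j\sigma_j,\qquad\text{where }\sigma_j=\sum_y\max_c\Pi_c(y).$$

Let $J$ be the largest integer with $\ell_J\le(1-2\eta)n-1$. Generate observations from the string of level $J$ by a kernel that does not depend on $k$. Place $\lceil\eta n\rceil$ independent observations from $P$ before them, and independent observations from $Q$ after them. The $M^J$ candidate change-points are admissible and more than $2m$ apart. Under the uniform prior, every estimator therefore succeeds with probability at most
$$S_J/M^J=\prod_{j<J}(\sigma_j/M).\tag{4.12}$$

*The lower bound.* By Assumption 2, there are $\kappa\in(0,1/2)$ and laws $P_0,P_1$ such that
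$$P=(1-\kappa)P_0+\kappa P_1,\qquad Q=\kappa P_0+(1-\kappa)P_1.$$
We use binary strings, and replace each bit $y$ independently by an observation from $P_y$. This does not increase mixing coefficients. The bits must have mean $\kappa$ up to $k$ and mean $1-\kappa$ afterwards. At level $0$ they are independent with mean $\kappa$.

Fix an integer $K\ge4/\delta$, and then $M$ with $\log_2(M/K)-4\ge(1-\delta)\log_2M$. For the step from $j$ to $j+1$, put $a=(1-\delta)r(\ell_{j+1})$ and $a'=2a/K$. For large $m$, there is $p\in(0,1)$ with
$$(1-a-a')p+a(1-p)+a'/2=\kappa.\tag{4.13}$$
A cell is *low* if its bits are drawn independently with mean $p$, and *high* if they are drawn independently with mean $1-p$.

Number the cells to the right of $c$ by their distance from $c$. We generate $M$ such cells and discard those that do not fit. Choose $s$ uniformly from $\{K,\dots,2K-1\}$, and partition the positive integers into the tiles
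$$[1,s),\ [s,2s),\ [2s,4s),\ \dots.$$
Then choose one of the following mutually exclusive outcomes.

* Each tile meeting $[1,M]$ is selected with probability $a$. Cells outside the selected tile are high. Cells inside it are low, except that the last cell is a decoy when the tile is not $[1,s)$.
* With probability $a'$, all bits are independent, with means $z_t$ chosen below.
* Otherwise all cells are high. We call this the default outcome.

The outcome is not the default with probability $q\le a(\log_2M+4)$.

Each cell lies in the selected tile with probability exactly $a$. It is a decoy with probability at most $a/K$, since an integer has at most one representation $2^is$ with $K\le s<2K$. So the mean of bit $t$ is
$$(1-a-a')(1-p)+ap+\varepsilon_t+a'z_t,\qquad|\varepsilon_t|\le a'/2.$$
Choose $z_t=1/2-\varepsilon_t/a'$. By (4.13), the mean is then $1-\kappa$.

The left side is generated independently in the same way, with distances counted leftward and with high and low interchanged. Its decoys also have law $\mathsf D_j$, and its means $z_t$ are chosen to give marginal mean $\kappa$. Thus (2.1) holds.

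We next check the mixing bound. Cut one such side at any position. Let $A$ and $B$ be events determined before and after the cut, and let $\alpha$ and $\beta$ be their probabilities under the default outcome. Then
$$\operatorname{cov}(\mathbb 1_A,\mathbb 1_B)=\mathbb E(\mathbb 1_A-\alpha)(\mathbb 1_B-\beta)-(\mathbb P(A)-\alpha)(\mathbb P(B)-\beta).$$
Outcomes that leave one of the two parts in its default state contribute zero to the first term. The other outcomes have total probability at most $a+a'$. Hence, for large $m$,
$$|\operatorname{cov}(\mathbb 1_A,\mathbb 1_B)|\le a+a'+q^2\le r(\ell_{j+1}).$$

For fixed $k$, the whole sequence is a concatenation of independent blocks. These are the $2J$ sides and single observations. At most one block meets both $\{1,\dots,i\}$ and $\{i+g,\dots,n\}$. If it is a side created at step $j$, then $g<\ell_{j+1}$. Conditioning on the other blocks bounds the mixing coefficient by $r(\ell_{j+1})\le r(g)$. So the law belongs to the mixing class.

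It remains to bound $\sigma_j$. Call $c<c'$ *partners* if $c'-c=2h-1$, where $h=2^is$ for some $i\ge0$ and $K\le s<2K$. Let $\Gamma_{cc'}$ be the law under which the cells are independent and:

* cells $c$ and $c'$ are decoys;
* the cells before $c$ are low, and those after $c'$ are high;
* between them, $h-1$ high cells are followed by $h-1$ low cells.

This law is a mixture component of both $\Pi_c$ and $\Pi_{c'}$, with the same weight $(1-q)a/K$. In bounding $\max_c\Pi_c$ by the sum of all components, we need to count it only once. The number of pairs of partners is
$$\sum_{s=K}^{2K-1}\sum_{i\ge0}(M-2^{i+1}s+1)_+\ge KM(\log_2(M/K)-4).$$
For large $m$ we have $q\le\delta$, and so
$$\sigma_j/M\le1-(1-\delta)^3r(\ell_{j+1})\log_2M.$$
Since $r(\ell_{j+1})\log M\ge\Lambda(\ell_{j+1},\ell_{j+2})$, the bound (4.12) gives
$$R_n^{\rm mix}(m)\ge1-\exp\big(-(1-\delta)^3\Lambda(Cm,n/C)/\log2\big).\tag{4.14}$$
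If no $J\ge1$ exists, (4.14) is trivial for large $C$. The lower bound now follows from (4.9) and the concavity of $1-e^{-y}$. □

4.4. *Proof of Theorem* 3. Choose $A$ with $P(A)+Q(A^c)=\zeta$. Put $n'=\lfloor n/m\rfloor$, $k'=\lfloor k/m\rfloor$ and $Y_i=\mathbb 1_A(X_{im})$. For $i\le n'$, define $\xi$ on $(i-1,i]$ to be $1$ on an initial piece of length $\varepsilon$, $0$ on a final piece of length $\varepsilon$, and $Y_i$ in between. Extend $\xi$ by $0$ to the left and by $1$ to the right.

By Lemma 3, we can choose a random $\hat a\in\{1,\dots,n'-1\}$ that, given the data, equals each $a$ with probability at least $e^{-L_a}$, where
$$L_a=\int\frac{|\xi(t)-u_a(t)|}{|t-a|}\,dt.$$
The marginals alone give
$$\mathbb EL_{k'}\le2\log(1/\varepsilon)+(\zeta+2\varepsilon)(1+\log n').$$
By Jensen's inequality, $\hat k=m\hat a$ succeeds with probability at least $\varepsilon^2(en')^{-\zeta-2\varepsilon}$. As $\varepsilon$ is arbitrary, this proves one half of the theorem.

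For the other half, let $\mu=(P\wedge Q)/\zeta$. By Assumption 2, $(P+Q)/(1-\zeta)\le C_1\mu$ for some $C_1\ge1$. We use the nested construction with strings whose letters are probability measures bounded by $C_1\mu$. The observations are drawn independently from the letters. At level $0$ every letter is $P$.

Fix integers $M>K\ge2$, and let $J'=\lfloor J\zeta/(1+C_1/K)\rfloor$. Choose a set $\mathcal A$ of $J'$ of the $J$ steps uniformly at random. Given $\mathcal A$, run the construction as follows, with decoy laws also computed given $\mathcal A$.

At a step $j\in\mathcal A$, each cell other than $c$ is independently a decoy with probability $1/K$. Otherwise it is filled with the letter $\mu$. Let $\mu_t$ be the resulting law of the observation at position $t$ of such a cell, conditional only on $j\in\mathcal A$. It does not depend on $k$, and $\mu_t\le(1+C_1/K)\mu$. With $\zeta'=J'/J$, we therefore have $\zeta'\mu_t\le P\wedge Q$.

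At a step $j\notin\mathcal A$, use the letters
$$\frac{P-\zeta'\mu_t}{1-\zeta'}\ \text{ to the left of }c,\qquad\frac{Q-\zeta'\mu_t}{1-\zeta'}\ \text{ to the right of }c.$$
These are probability measures bounded by $C_1\mu$. After averaging over $\mathcal A$, the marginals satisfy (2.1).

We always have $\sigma_j\le M$. For $j\in\mathcal A$, every $\Pi_c$ is at most $K$ times the law under which all $M$ cells are treated alike, each being a decoy with probability $1/K$. Hence $\sigma_j\le K$ for these steps. By (4.12), the probability of success is at most $(K/M)^{J'}$, even if $\mathcal A$ is revealed.

Since $J=\log(n/m)/\log M+O(1)$,
$$\limsup\frac{\log(1-R_n^{\rm all}(m))}{\log(n/m)}\le-\frac{\zeta}{1+C_1/K}\Big(1-\frac{\log K}{\log M}\Big).$$
Let $M\to\infty$ and then $K\to\infty$. □

4.5. *Remaining proofs.* Inequality (2.5) follows from (4.8) and (4.14) with $\delta$ fixed. This completes the proof of Proposition 1.

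PROOF OF COROLLARY 1. The first assertion follows from (2.4). If the series diverges, then $\Lambda(m',n)\to\infty$ as $n\to\infty$ for every $m'$. For large $m'\ge m$, Theorems 1 and 2 give
$$\liminf_nR_n(m)\ge\liminf_nR_n(m')\ge1-\delta-Cv(m').$$
Let $m'\to\infty$ and then $\delta\to0$. □

PROOF OF PROPOSITION 2. We may assume that $Q$ has the larger mean. Take $k=n/2$, $\tau=k+1/2$, $D_0=16m/(b\delta)$ and $D_1=\delta n/8$. If $D_0\ge D_1$, then $I\le Cr(m)$ and there is nothing to prove. Otherwise apply Lemma 5 with
$$g_1(s)=-\min(1,(1+\delta)s)\,\mathbb 1_{0<s\le1},\qquad g_2(s)=-g_1(-s),$$
$$c_1=c_2=(1-\delta)\min\Big\{\frac2{(1+\delta)^2b^2},\ \frac1{2\Lambda'}\Big\}.$$
By (4.9), the events (4.7) have total probability at least $\min(1,2I)-O(\delta)-Cr(m)$.

Condition on $h=1$ and on $D$, so that the observations are independent. Put $Y_t=tS_n/n-S_t$, where $S_t$ is again the partial sum, and let $t^*=k+\lfloor D\rfloor$. Since $\int|g_1|\ge1/2+\delta/4$, the difference $Y_{t^*}-Y_k$ has mean at least
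$$Db(\delta/4-D/n)-O(1)\ge Db\delta/8-O(1),$$
and its variance is $O(D)$. Also, $Y_k$ has a positive mean of order $n$ and variance $O(n)$. With probability tending to one, therefore, $Y_k>0$ and $Y_{t^*}>Y_k+m$.

On this event, $|Y_t|\le Y_k+m<Y_{t^*}$ for all $|t-k|\le m$. The weight $[t(n-t)]^{-\gamma}$ is nondecreasing in $|t-k|$, so no such $t$ is a maximizer. The case $h=2$ is symmetric. Let $m\to\infty$ and then $\delta\to0$. □
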